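# Sub-quadratic phylogenetic tree reconstruction using overlapping subtrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown and Truszkowski showed that a phylogeny on $n$ taxa can be reconstructed in sub-quadratic time from sequences of length $O(\log n)$. Their result assumes the Cavender-Farris model, discretized branch lengths, and mutation probabilities at most $p<\frac12-\sqrt{1/8}$. We give a short, self-contained proof of this theorem. Earlier arguments spend most of their effort keeping the reconstructed subtrees disjoint. We let subtrees overlap, and show that the distance between two roots can still be read from the smallest of four correlations. The algorithm then needs one joining rule and never undoes a join. It runs in time $O(n^{1/(1-2p)^2+\epsilon})$, which improves the original bound for every $p$. For example, at $p=0.02$ the exponent falls from about $1.19$ to $1.09$.

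## 1 Introduction

When the branches of a phylogeny are short, sequences of logarithmic length suffice to reconstruct it. The input then has only $O(n\log n)$ letters, so one would like to avoid comparing all pairs of taxa. Brown and Truszkowski [3] did this with locality-sensitive hashing. For branch lengths below $g<\frac{\ln 2}{4}$, their algorithm runs in time $O(n^{1+\gamma(g)}\log^2 n)$, where

$$\gamma(g)=1-(1-2p)^3(1-2p_{err})^2+\epsilon<1. \tag{1}$$

Here $p=\frac12(1-e^{-2g})$, and $p_{err}$ bounds the probability of misreconstructing an ancestral state. Their algorithm grows a forest of disjoint subtrees. To do so it needs quartet queries, independence and overlap tests, special treatment of long edges, and a waiting list of undone joins. A separate argument shows that it never gets stuck.

We prove their theorem without maintaining a forest. The proof rests on three observations.

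First, if ancestral states are estimated by weighted averages of leaf states, then overlap between two subtrees can only *increase* the correlation of their estimates. Split each estimate into its two halves. At least one of the four pairs of halves is unaffected by overlap, so the smallest of the four correlations gives the exact distance between the roots.

Second, when we join two subtrees, we need not find where the rest of the tree attaches to the path between them. Since branch lengths are discretized, there are $O(1)$ possible positions, and we try them all. Every guess is a real point of the true tree, so none has to be withdrawn, and there are only $O(n)$ points to discover.

Third, the correlation of any two estimates is within a constant factor of the correlation of the true states. Each estimate therefore has only $O(1)$ near neighbours, and hashing finds them quickly.

**Theorem 1.** *Fix $0<\Delta\le g<\frac{\ln2}{4}$ and $\epsilon,\alpha>0$. There are a constant $c_0$ and a randomized algorithm with the following property. Let $T$ be any phylogeny on $n$ taxa whose edge lengths are positive multiples of $\Delta$ and at most $g$. Given $k=\lceil c_0\ln n\rceil$ sites generated by the Cavender-Farris model on $T$, the algorithm runs in time*

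$$O\big(n^{e^{4g}+\epsilon}\big)=O\big(n^{1/(1-2p)^2+\epsilon}\big)$$

*and returns $T$, with its edge lengths, with probability $1-O(n^{-\alpha})$.*

The assumptions are those of [3], with $\Delta$ also serving as the lower bound on edge lengths. The exponent $e^{4g}$ increases from $1$ to $2$ as $g$ goes from $0$ to $\frac{\ln 2}{4}$. The Appendix checks that it is strictly smaller than the exponent $1+\gamma(g)$ from (1), for every valid bound $p_{err}$. Thus Theorem 1 contains the result of [3].

## 2 Related work

We draw on two lines of research: phylogenetic algorithms for short sequences, and tools for ancestral estimation and near-neighbour search.

### 2.1 Principled phylogenetic algorithms

Erdős *et al.* [6] showed that sequences of polylogarithmic length suffice for most trees. Mossel [11] obtained logarithmic length for balanced trees with $g<\frac{\ln2}{4}$, by reconstructing ancestral sequences. Daskalakis, Mossel and Roch [4] extended this to all trees with discretized edge lengths. They describe a tree-building procedure that keeps subtrees disjoint as their main technical contribution. Mihaescu, Hill and Rao [10] gave an $O(n^3)$ algorithm, which also maintains a disjoint forest. Brown and Truszkowski [3] adopted the invariants of [10] and introduced the hashing of reconstructed sequences, an idea that we keep.

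### 2.2 Estimators and hash functions

Our ancestral estimator is the linear one studied by Evans *et al.* [7] and Mossel and Peres [12]. Roch [14] used it to estimate distances between internal nodes, while relying on the combinatorial algorithm of [4] for general trees. Parts (a) and (c) of Lemma 3 are versions of known moment bounds [7,12,13,14], and we include short proofs.

Agreement among four estimates taken at the children of two nodes is used to detect dependence in [3,4]. Our addition is that, for linear estimators, the disagreement has a known sign, so the distance can be recovered even when that test fails. The resulting formula resembles the description of distances as maxima in the tight span of a metric space [5].

We use the framework of Indyk and Motwani [8] with the spherical hash functions of Andoni *et al.* [1,2], which go back to a rounding scheme of Karger, Motwani and Sudan [9]. Lemma 1 is their analysis, specialized to our setting. Part of our gain in the exponent is due to these hash functions, and [3] already suggested that better hashing could help.

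## 3 Preliminaries

Constants in $O(\cdot)$ may depend on $g,\Delta,\epsilon$ and $\alpha$. An arithmetic operation on real numbers, or a Gaussian sample, counts as one step.

### 3.1 Phylogenetic trees

A phylogeny $T$ is an unrooted tree with $n$ labelled leaves, internal degrees $3$, and edge lengths defining a path metric $d$. In the Cavender-Farris model, each site assigns a state $\sigma_v\in\{\pm1\}$ to every node. An arbitrary starting node gets a uniform state, and the state flips across an edge of length $\ell$ with probability $\frac12(1-e^{-2\ell})$, independently for different edges. We observe the leaf states at $k$ independent sites. Expectations of states refer to a single site.

Subdivide every edge into segments of length $\Delta$. Call the resulting tree $T_\Delta$, and call its nodes *points*. The model on $T_\Delta$ gives the same distribution at the leaves. There are $O(n)$ points, and a ball of constant radius contains $O(1)$ of them.

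The *sides* of a point $a$ are the components of $T_\Delta-a$. Given $\sigma_a$, the states in different sides are independent. Writing $\theta_{uv}=e^{-2d(u,v)}$, we have

$$\mathbb E[\sigma_v\mid\sigma_u]=\theta_{uv}\sigma_u,\qquad \mathbb E[\sigma_u\sigma_v]=\theta_{uv}.$$

Put $\theta=e^{-2g}$. The assumption on $g$ says that $2\theta^2>1$.

We use two textbook inequalities.

* *Hoeffding's lemma.* If $|X|\le1$, then $\mathbb Ee^{tX}\le e^{t\mathbb EX+t^2/2}$ for all real $t$.
* *Bernstein's inequality for products* [15, Sections 2.7–2.8]. Suppose $X$ and $Y$, possibly dependent, satisfy $\mathbb Ee^{tX},\mathbb Ee^{tY}\le e^{Kt^2}$ for all real $t$. Then the mean of $k$ independent copies of $XY$ is within $\delta$ of $\mathbb E[XY]$, except with probability at most $2e^{-\kappa k}$, where $\kappa=\kappa(K,\delta)>0$.

### 3.2 Locality-sensitive hashing

We need to process vectors one at a time, finding for each the earlier vectors that are well correlated with it.

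**Lemma 1.** *For $0<c<1$ and $\epsilon>0$ there is an $\eta>0$ such that the following holds for every $\alpha>0$. Let $v_1,\dots,v_N$ be a fixed sequence of unit vectors in $\mathbb R^k$, with $N=O(n)$ and $k=O(\log n)$. Suppose each has inner product greater than $\eta$ with only $O(1)$ others. There is a randomized data structure which, on receiving $v_i$, returns a list of earlier indices, such that:*

1. *with probability $1-O(n^{-\alpha})$, for every $i$ the list includes all $j<i$ with $\langle v_i,v_j\rangle\ge c-\eta$;*
2. *the expected total time, including writing the lists, is $O(n^{2/(1+c)+\epsilon})$.*

*Proof.* Fix $t>0$, and let $Z_1,Z_2,\dots$ be independent standard Gaussian vectors, generated as needed. Define $h(v)$ to be the least $i$ with $\langle Z_i,v\rangle>t$. Let $Q$ be the upper tail of the standard normal distribution, so that $\ln Q(t)\sim-t^2/2$. Evaluating $h$ takes $O(k/Q(t))$ expected time.

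For unit vectors $u,v$ with inner product $r$, put $X=\langle Z_1,u\rangle$ and $Y=\langle Z_1,v\rangle$. Then

$$\Pr[h(u)=h(v)]=\frac{\Pr[X>t\text{ and }Y>t]}{\Pr[X>t\text{ or }Y>t]}.$$

The denominator lies between $Q(t)$ and $2Q(t)$. The numerator is at most $\Pr[X+Y>2t]$ and at least $\Pr[X+Y>2t+2,\ |X-Y|\le2]$. The Gaussians $X\pm Y$ are independent, with variances $2\pm2r$, and $\Pr[|X-Y|\le2]>\frac12$. Hence, for $0<\eta<c$, the collision probability is at least $p_1$ when $r\ge c-\eta$ and at most $p_2$ when $r\le\eta$, where

$$p_1=\frac{Q\big((t+1)\sqrt{2/(1+c-\eta)}\big)}{4Q(t)},\qquad p_2=\frac{Q\big(t\sqrt{2/(1+\eta)}\big)}{Q(t)}.$$

As $t\to\infty$, both tend to $0$, and

$$\rho:=\frac{\ln p_1}{\ln p_2}\longrightarrow\frac{2/(1+c-\eta)-1}{2/(1+\eta)-1}.$$

Choose $\eta$ small and then $t$ large, so that $p_1,p_2<1$ and $1+\rho<\frac2{1+c}+\epsilon$.

Build $\lceil(\alpha+2)p_1^{-1}n^\rho\ln n\rceil$ independent tables, each keyed by $\lceil\ln n/\ln(1/p_2)\rceil$ independent copies of $h$. On receiving a vector, list the contents of its bucket in every table, and then insert it.

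A pair with $r\ge c-\eta$ collides in each table with probability at least $p_1n^{-\rho}$, so it is missed with probability at most $n^{-\alpha-2}$. A union bound gives the first claim. A pair with $r\le\eta$ collides in each table with probability at most $1/n$, so each bucket we inspect has expected size $O(1)$. Computing a key and finding it in a balanced search tree takes $O(\log^2n)$ expected time. The expected total is $O(n^{1+\rho}\log^3n)$. ∎

### 3.3 Ancestral states

A *probe* is an estimate of the state at a point, built from a subtree rooted there. Formally, a probe $A$ has a *root* $a$, a set of sides of $a$ that it *occupies*, and two *halves* $A_1,A_2$, which are linear combinations of leaf states. Its estimate of $\sigma_a$ is

$$S_A=\tfrac12(A_1+A_2).$$

Probes $A$ and $B$ will always have roots $a$ and $b$. They *face each other* if $a\ne b$ and neither root lies in a side occupied by the other probe. A point $m$ is *admissible* for $\{a,b\}$ if it is interior to the path from $a$ to $b$ and within distance $g$ of both ends. Probes are built by two rules.

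* Each leaf $x$ has a probe with root $x$. It occupies no side, and both halves equal $\sigma_x$.
* If $A$ and $B$ face each other and $m$ is admissible for $\{a,b\}$, then $M=\mathit{Join}(A,B,m)$ is a probe with root $m$. It occupies the two sides of $m$ containing $a$ and $b$, and its halves are
$$M_1=S_A/\theta_{am},\qquad M_2=S_B/\theta_{bm}.$$

In a join, $m$ lies in the same side of $a$ as $b$ does, and $A$ does not occupy that side. So the path to $m$ from any leaf $x$ used by $A$ passes through $a$, and $\theta_{xm}=\theta_{xa}\theta_{am}$. The same holds for $B$. By induction, each half of a probe has the form

$$A_i=\sum_x w_x\frac{\sigma_x}{\theta_{xa}},\qquad w_x>0,\quad\sum_xw_x=1, \tag{2}$$

where the sum is over the leaves that the half uses. Unless $A$ is a leaf probe, the leaves of $A_1$ lie in one occupied side and those of $A_2$ lie in the other. We say that each half *lies in* its side.

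## 4 The algorithm

The algorithm starts with the leaf probes and joins nearby probes that face each other, once for each pair of roots. We first show how to compare two probes. We then prove the algorithm correct when all comparisons are exact, and finally carry out the comparisons using the data.

### 4.1 Comparing overlapping subtrees

The probes in the next two lemmas are arbitrary. They may share edges and leaves, or even be equal.

**Lemma 2.** *Let $C_{ij}=\mathbb E[A_iB_j]$ for $i,j\in\{1,2\}$. Then*

$$\min_{i,j}C_{ij}=\theta_{ab}.$$

*If $A$ and $B$ face each other, all four values equal $\theta_{ab}$. If they do not and $a\neq b$, then $\max_{i,j}C_{ij}\ge e^{4\Delta}\theta_{ab}$.*

*Proof.* By (2), $C_{ij}/\theta_{ab}$ is a weighted average, over the leaves $x$ of $A_i$ and $y$ of $B_j$, of

$$\frac{\theta_{xy}}{\theta_{xa}\theta_{ab}\theta_{by}}=e^{2[d(x,a)+d(a,b)+d(b,y)-d(x,y)]}.$$

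This equals $1$ if the walk $x\to a\to b\to y$ in $T_\Delta$ never backtracks, and is at least $e^{4\Delta}$ otherwise.

Suppose $a\ne b$. The walk backtracks exactly when $A_i$ lies in the side of $a$ containing $b$, or $B_j$ lies in the side of $b$ containing $a$. This condition depends only on $(i,j)$. At most one half of each probe lies in such a side, so some pair $(i,j)$ has no backtracking. All four pairs have none exactly when the probes face each other.

Suppose $a=b$. If this point is a leaf, then both probes are its leaf probe, and every $C_{ij}$ is $1$. Otherwise choose $A_i$ and $B_j$ in different sides of $a$. The walk then does not backtrack. ∎

### 4.2 Accuracy of the estimates

Put $K=1/(2\theta^2-1)$ and $V=\theta^2K$. Both are at least $1$, and they satisfy

$$K+1=2\theta^2K,\qquad V=\tfrac12\big(1+V/\theta^2\big).$$

**Lemma 3.** *For all probes $A,B$ and all real $t$:*

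*(a)* $\;1\le\mathbb E[S_A^2]\le V$;

*(b)* $\;\theta_{ab}\le\mathbb E[S_AS_B]\le V^2\theta_{ab}$;

*(c)* $\;\mathbb E[e^{tS_A}\mid\sigma_a]\le e^{t\sigma_a+Kt^2/2}$.

*Proof.* The lower bounds follow from Lemma 2. We prove by induction the upper bound in (a), part (c), and the inequality

$$\mathbb E[S_A\sigma_z]\le V\theta_{az}\quad\text{for every point }z. \tag{3}$$

All three hold for leaf probes. Suppose they hold for $A$ and $B$, and let $M=\mathit{Join}(A,B,m)$. Recall that $\theta_{am},\theta_{bm}\ge\theta$.

For (a), Lemma 2 gives $\mathbb E[M_1M_2]=\theta_{ab}/(\theta_{am}\theta_{bm})=1$. Also $\mathbb E[M_i^2]\le V/\theta^2$. Hence $\mathbb E[S_M^2]\le\frac12(1+V/\theta^2)=V$.

For (3), one half, say $M_2$, lies in a side of $m$ not containing $z$. By (2), $\mathbb E[M_2\sigma_z]=\theta_{mz}$. The triangle inequality gives $\theta_{az}\le\theta_{mz}/\theta_{am}$, so

$$\mathbb E[M_1\sigma_z]\le V\theta_{az}/\theta_{am}\le V\theta_{mz}/\theta^2.$$

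The average of the two is at most $V\theta_{mz}$.

For (c), $S_A$ is independent of $\sigma_m$ given $\sigma_a$. The induction hypothesis and Hoeffding's lemma give

$$\mathbb E[e^{tS_A}\mid\sigma_m]\le e^{Kt^2/2}\,\mathbb E[e^{t\sigma_a}\mid\sigma_m]\le e^{t\theta_{am}\sigma_m+(K+1)t^2/2}.$$

Replacing $t$ by $t/(2\theta_{am})$ yields $\mathbb E[e^{tM_1/2}\mid\sigma_m]\le e^{t\sigma_m/2+Kt^2/4}$, and the same bound holds for $M_2$. The halves are independent given $\sigma_m$, so multiplying the two bounds completes the induction.

Finally, for any two probes, $S_B$ is a nonnegative combination of leaf states. Applying (3) twice gives $\mathbb E[S_AS_B]\le V\,\mathbb E[\sigma_aS_B]\le V^2\theta_{ab}$. ∎

### 4.3 The full algorithm

The algorithm builds a graph $H$ whose vertices name the points discovered so far.

> **Algorithm 1.** *Reconstruct*
>
> Put the $n$ leaf probes in a queue, and let $H$ be empty. While the queue is nonempty:
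>
> 1. Remove the first probe $A$ from the queue.
> 2. List, in order of storage, the stored probes $B$ with $d(a,b)\le2g$. For each, find $d(a,b)$ and whether $A$ and $B$ face each other.
> 3. If some listed $B$ has $d(a,b)=0$, give $a$ the name of $b$. Otherwise name $a$ by a new vertex of $H$, labelled with its taxon if $A$ is a leaf probe.
> 4. For each listed $B$ with $d(a,b)=\Delta$, add an edge $ab$ of length $\Delta$ to $H$, unless it is already present.
> 5. For each listed $B$ facing $A$: if the pair of names $\{a,b\}$ is unmarked, mark it, and append $\mathit{Join}(A,B,m)$ to the queue for every admissible $m$.
> 6. Store $A$.
>
> Return $H$ with its degree-two vertices suppressed and the lengths of merged edges added.

Step 5 specifies $m$ by its distance from $a$, a multiple of $\Delta$, and takes these distances in increasing order. Thus only step 2 needs information about $T$. The *ideal run* is the execution in which step 2 is always answered correctly. It is determined by $T$ and does not depend on the sampled sequences.

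**Lemma 4.** *The ideal run creates $O(1)$ probes rooted at each point, hence $O(n)$ in all, and returns $T$.*

*Proof.* By step 3, two roots get the same name exactly when they are the same point. A join rooted at $m$ arises from marking a pair of points within distance $g$ of $m$. There are $O(1)$ such pairs, and each is marked at most once. This proves the count. In particular, the run ends, and every probe created is eventually stored.

Suppose two created probes face each other and $d(a,b)\le2g$. Then $\{a,b\}$ is marked by the time both are stored. Whichever probes caused the marking, we get the following.

> $(*)$ For every admissible $m$, some created probe has root $m$ and occupies exactly the sides containing $a$ and $b$.

We claim that for any adjacent nodes $u,v$ of the original tree $T$, some created probe has root $u$ and does not occupy the side containing $v$. We use induction on the number of leaves that the edge $uv$ separates from $v$. If $u$ is a leaf, take its leaf probe. Otherwise let $a$ and $b$ be the other two neighbours of $u$ in $T$. By induction, there are probes rooted at $a$ and $b$ that do not occupy the sides containing $u$. They face each other, and $u$ is admissible for $\{a,b\}$, so $(*)$ gives the required probe.

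By the claim, the two ends of every edge of $T$ carry probes that face each other. All interior points of that edge are admissible, so by $(*)$ they are roots too. Every point is therefore named, and step 4 joins exactly the adjacent points. Hence $H=T_\Delta$. ∎

### 4.4 Runtime analysis

*Proof of Theorem 1.* We represent each half by its vector of values at the $k$ sites, so a join takes $O(k)$ time. It remains to implement step 2. Take $\eta$ from Lemma 1, applied with $\epsilon/2$ in place of $\epsilon$ and with

$$c=\theta^2/V=2\theta^2-1,\qquad\text{so that}\qquad\frac2{1+c}=e^{4g}.$$

Set $\delta=\min\{\eta/3,\ (1-e^{-2\Delta})/10\}$.

*Accurate data.* Write $\widehat{\mathbb E}$ for the average over the $k$ sites. Call the data *accurate* if

$$\big|\widehat{\mathbb E}[A_iB_j]-\mathbb E[A_iB_j]\big|\le\delta$$

for all $i,j$ and all probes $A,B$ of the ideal run, including $A=B$. By averaging, the same bound then holds for $S_AS_B$.

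Lemma 3(c) gives $\mathbb Ee^{tS_A}\le e^{(K+1)t^2/2}$. Every half is some probe's estimate multiplied by at most $1/\theta$, so $\mathbb Ee^{tA_i}\le e^{Kt^2}$. Accuracy concerns $O(n^2)$ products, all fixed before the data are drawn. By Bernstein's inequality and a union bound, the data are accurate with probability $1-O(n^{-\alpha})$ if $c_0$ is large enough. Fix accurate data from now on.

*Comparing two probes.* Given $A$ and $B$, compute the four values $\widehat{\mathbb E}[A_iB_j]$. If their minimum is within $\delta$ of $e^{-2\ell}$ for a multiple $\ell\in[0,2g]$ of $\Delta$, report $d(a,b)=\ell$. Otherwise discard $B$. Report that the probes face each other if $\ell>0$ and the four values differ by at most $2\delta$. This takes $O(k)$ time.

These answers are correct for probes of the ideal run. For $\ell\le2g$ we have $e^{-2\ell}>\frac12$, so $e^{-2\ell}$ is more than $5\delta$ from every other power of $e^{-2\Delta}$. By Lemma 2, we therefore keep exactly the probes with $d(a,b)\le2g$, and report their true distances. If the probes face each other, the four expectations are equal, so the empirical values differ by at most $2\delta$. If they do not and $0<d(a,b)\le2g$, two expectations differ by at least $(e^{4\Delta}-1)/2\ge5\delta$, so two empirical values differ by at least $3\delta$.

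*Finding the probes to compare.* Let $v_A$ be the vector of values of $S_A$, scaled to unit length. For probes of the ideal run, Lemma 3(a) gives $1-\delta\le\widehat{\mathbb E}[S_A^2]\le V+\delta$. Lemma 3(b) then gives

$$\langle v_A,v_B\rangle\ge\frac{\theta^2-\delta}{V+\delta}\ge c-2\delta\ge c-\eta\qquad\text{if }d(a,b)\le2g,$$

$$\langle v_A,v_B\rangle\le\frac{2\delta}{1-\delta}\le\eta\qquad\text{if }V^2\theta_{ab}\le\delta.$$

The second condition holds whenever $b$ is outside a ball of constant radius about $a$. By Lemma 4, it holds for all but $O(1)$ probes $B$. So Lemma 1 applies to the sequence of vectors of the ideal run, which does not depend on the hash functions. We use it with $\alpha+1$ in place of $\alpha$.

To carry out step 2, give $v_A$ to the data structure, sort the returned list and remove repeats, and compare $A$ with each probe on it. With probability $1-O(n^{-\alpha-1})$, the hash functions miss no pair of the ideal run with $d(a,b)\le2g$. In that case, by induction on the iterations, the actual run coincides with the ideal run and returns $T$.

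*Total time.* Hashing the vectors of the ideal run, processing the returned lists and performing the other steps takes expected time at most some $\tau=O(n^{e^{4g}+\epsilon/2}\log n)$. To get a worst-case bound, abandon an attempt after $2\tau$ steps and restart with fresh hash functions, making at most $\lceil\alpha\log_2n\rceil$ attempts.

Except with probability $O(n^{-\alpha})$, none of these sets of hash functions misses a pair, so every attempt follows the ideal run. By Markov's inequality, each set makes the ideal run cost more than $2\tau$ with probability at most $\frac12$. They are independent, so all of them do so with probability at most $n^{-\alpha}$. The algorithm thus returns $T$ with probability $1-O(n^{-\alpha})$, and it always stops within $O(\tau\log n)=O(n^{e^{4g}+\epsilon})$ steps. ∎

**Table 1.** The exponent of $n$ in the runtime. Our values are rounded up.

| $p$ | Brown and Truszkowski [3] | Theorem 1 |
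|---|---|---|
| 0.01 | 1.10 | 1.05 |
| 0.02 | 1.19 | 1.09 |
| 0.05 | 1.47 | 1.24 |
| 0.075 | 1.67 | 1.39 |
| 0.10 | 1.85 | 1.57 |

## 5 Conclusions and future work

Reconstruction from logarithmic-length sequences does not require disjoint subtrees. Linear estimators give exact local distances however the subtrees overlap, and one joining rule then discovers the whole tree. Hashing is needed only for speed. Comparing all pairs instead gives a deterministic $O(n^2\log n)$ algorithm, and with it a short proof of the $O(\log n)$ sequence-length bound of Daskalakis, Mossel and Roch.

As in [3,4], we rely on discretized branch lengths, and it would be interesting to remove this assumption. Our constants grow with $g/\Delta$ and as $g$ approaches $\frac{\ln2}{4}$. We have not implemented the algorithm and make no claim about its speed in practice.

## Appendix: The effect of reconstruction errors on the earlier exponent

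This appendix is not used in the proof of Theorem 1. It shows that no valid choice of $p_{err}$ brings the exponent from (1) down to ours. The argument is a standard comparison with an erasure channel.

**Lemma 5.** *Suppose the root state of every complete binary tree with edge lengths $g$ can be reconstructed from the leaves with error probability at most $p_{err}\le\frac12$. Then*

$$e^{4g}<2-(1-2p)^3(1-2p_{err})^2.$$

*Proof.* Let $W_j$ be the posterior mean of the root state in the tree of height $j$, and let $x_j=\mathbb E[W_j^2]$. The optimal error probability is $\frac12(1-\mathbb E|W_j|)$, so $(1-2p_{err})^2\le x_j$ for all $j$.

In the tree of height $j+1$, let $U_1$ and $U_2$ be the posterior means of the root state given the left and the right leaves, respectively. Each is symmetric and distributed as $\theta W_j$. By Bayes' rule, $W_{j+1}=(U_1+U_2)/(1+U_1U_2)$, and the joint law of the two sets of leaf states has density $1+U_1U_2$ relative to the product of its marginals. Writing $\mathbb E'$ for expectation under that product,

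$$1-x_{j+1}=\mathbb E'\,\frac{(1-U_1^2)(1-U_2^2)}{1+U_1U_2}\ge\mathbb E'\big[(1-U_1^2)(1-U_2^2)(1-U_1U_2)\big]=(1-\theta^2x_j)^2.$$

The map $x\mapsto1-(1-\theta^2x)^2$ is increasing on $[0,1]$, so its iterates from $x_0=1$ bound the $x_j$ from above. These iterates decrease to a fixed point, and the largest fixed point is $(2\theta^2-1)/\theta^4$. Since $1-2p=\theta$, we conclude that

$$(1-2p)^3(1-2p_{err})^2\le\frac{2\theta^2-1}{\theta}<\frac{2\theta^2-1}{\theta^2}=2-e^{4g}.\qquad∎$$
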